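# Weights Suffice: Near-Optimal Byzantine Robustness for Every Fault Model and Every Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $T^{o(1)}$, how accurately a server can aggregate $T$ updates against an arbitrary Byzantine fault model. A fault model is any family of sets of updates that the adversary may control. It can encode a budget on workers or on updates, an arrival schedule, shared failure domains, or bursts. We assign each fault model a *width profile*, which measures how stable weighted averages can be made under it. One formula in this profile gives the minimax error for bounded, sub-Gaussian, finite-variance and heavy-tailed gradients, in every dimension. A weighted aggregation rule attains the formula. The main work is the converse: whenever no weights separate two Bernoulli populations, the adversary can make two slightly closer populations indistinguishable to every test. Combining the rule with a double momentum mechanism gives a corresponding rate for asynchronous convex training with bounded noise.

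## 1 Introduction

Guarantees in Byzantine ML usually summarize the adversary by one number, the fraction of faulty workers (Alistarh et al., 2018; Yin et al., 2018; Karimireddy et al., 2021). Dahan and Levy (2024) observed that this number is misleading when workers run at different speeds. They replaced it by the fraction $\lambda$ of faulty *updates* and weighted each worker by its update count. With $m$ workers and $T$ updates, their statistical error scales as $\sqrt{(1+\lambda m)/T}$.

Their work raises two questions. First, what is the right measure of a Byzantine adversary? No fraction can be the full answer. If any quarter of the updates may be corrupted, the error stays bounded away from zero. If the corrupted quarter must be one of four known racks, an error of order $T^{-1/2}$ is possible. Second, are weights enough? A server could search for correlations, use the data to decide which updates to inspect, or test patterns specific to the fault model. Such procedures might beat every weighted rule by a polynomial factor.

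**Contributions.** We answer both questions for all fault models at once.

- **A measure of the adversary.** We define the width profile $\Delta(p)$ of a fault model as the value of a convex program over weights.
- **The minimax error.** For gradients with $\mathbb E\|z\|^k\le1$, the minimax error is
$$T^{\pm o(1)}\sup_{p\le1/2}\;p^{-1/k}\min\{p,\Delta(p)\}.$$
The same formula, with the appropriate quantile in place of $p^{-1/k}$, holds for every Orlicz tail class (Theorem 3.1). The upper and lower bounds concern the same adversary, and no symmetry or honest majority is assumed.
- **Optimality of weights.** The upper bound uses only weighted averages of messages grouped by magnitude. The lower bound comes from a new coupling theorem for product measures (Theorem 3.2).
- **Asynchronous training.** Under bounded noise, the rule can replace the aggregator of Dahan and Levy for any family of corruptible worker sets (Theorem 4.1).

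**Related Work.** Statistical rates for Byzantine learning and robust estimation have mainly been studied under a numerical corruption budget (Alistarh et al., 2018; Yin et al., 2018; Qiao and Valiant, 2018; Lugosi and Mendelson, 2021). The same is true of asynchronous methods (Dahan and Levy, 2024; Otsuka et al., 2026). General fault models are classical in distributed computing (Hirt and Maurer, 1997; Malkhi and Reiter, 1998). Recent work uses them to study which functions can be computed and at what communication cost (Anilkumar et al., 2025; Mizrahi and Wattenhofer, 2026).

The closest mathematical results concern Talagrand's convexity problem. Hua, Song and Tudose (2026) show that a vector dominated by a standard Gaussian in convex order is a sum of three standard Gaussians, and that two do not suffice. A statistical lower bound can use only two product measures, one per hypothesis, so their theorem does not supply the coupling needed here.

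Several ingredients are borrowed. Our rule adapts Minimum Diameter Averaging (El Mhamdi et al., 2018). Comparing linear estimators with two-point bounds by duality follows Donoho and Liu (1991). Repeatedly shrinking an uncovered remainder follows Alweiss et al. (2021) and Frankston et al. (2021). We also use the innovations construction from filtering theory, the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and the link between hypercontractivity and information (Ahlswede and Gács, 1976).

## 2 Setting

The server receives $T\ge3$ updates. Their honest values $z_1,\dots,z_T\in\mathbb R^d$ are i.i.d., and the goal is to estimate their mean $\mu$. Section 4 treats a changing model.

**Byzantine Framework.** A *fault model* is a nonempty family $\mathfrak B$ of subsets of $[T]$, known to the server. The adversary sees all honest values, picks $B\in\mathfrak B$, and replaces the values indexed by $B$ arbitrarily. An *overlap* is a set
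$$A(B,B')=[T]\setminus(B\cup B'),\qquad B,B'\in\mathfrak B .$$

**Remark 2.1 (Workers and updates).** Fix an arrival schedule. The update budget corresponds to the sets of size at most $\lambda T$ that are unions of whole workers. Worker budgets, budgets on every prefix of the schedule, and trusted workers are other choices of $\mathfrak B$.

**Assumptions.** A *tail class* consists of all distributions with $\mathbb E\,\psi(\|z\|)\le1$, where $\psi$ is a convex increasing bijection of $[0,\infty)$. Its quantile function is $M(p)=\psi^{-1}(1/p)$. We also allow the bounded class $\|z\|\le G$, for which $M\equiv G$. The minimax error is
$$\mathrm{Err}=\inf_{\hat\mu}\ \sup_{\text{distribution, adversary}}\ \mathbb E\|\hat\mu-\mu\|,$$
where $\hat\mu$ may be randomized.

**Notation.** We identify subsets of $[T]$ with binary vectors and write $v(U)=\sum_{t\in U}v_t$. A *$p$-random set* contains each index independently with probability $p$. The $\varepsilon_t$ are independent uniform signs, $C$ denotes absolute constants, and
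$$\Gamma_T=\exp\big(C\sqrt{\log T\,\log\log T}\big)=T^{o(1)}.$$

## 3 Weighted Robust Aggregation Rules

### 3.1 Weight Systems and Their Width

**Definition 3.1 (Width profile).** A *weight system* assigns to each overlap $A$ a probability vector $w_A$ supported on $A$. For $0<p\le1/2$, let $X$ be a $p$-random set and put $\xi_t=\varepsilon_tX_t$. The width at density $p$ is
$$\Delta(p)=\min_{(w_A)}\ \mathbb E\max_A|\langle w_A,\xi\rangle| .$$
If some overlap is empty, set $\Delta(p)=\infty$.

**Algorithm 1: Weighted Minimum Diameter Aggregation**

1. **Input:** messages $y_1,\dots,y_T$ and a weight system.
2. For $B,B'\in\mathfrak B$, compute $\bar y_{B,B'}=\sum_t w_{A(B,B'),t}\,y_t$.
3. Choose $\hat B$ minimizing the diameter of $\{\bar y_{\hat B,B'}:B'\in\mathfrak B\}$.
4. **Output:** $\bar y_{\hat B,\hat B}$.

**Lemma 3.1.** If the honest values satisfy $\|\sum_tw_{A,t}z_t-\mu\|\le r$ for every overlap $A$, then the output is within $3r$ of $\mu$.

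*Proof.* Let $B$ be the corrupted set. Every $\bar y_{B,B'}$ uses only honest values, so it is within $r$ of $\mu$. The minimum diameter is therefore at most $2r$. Hence the output is within $2r$ of $\bar y_{\hat B,B}=\bar y_{B,\hat B}$. ∎

### 3.2 The Minimax Error

**Theorem 3.1 (Weights are minimax optimal).** For every fault model, tail class and dimension,
$$\frac{\Psi}{\Gamma_T}\ \le\ \mathrm{Err}\ \le\ C(\log T)^{3/2}\,\Psi,
\qquad
\Psi=\sup_{0<p\le1/2}M(p)\min\{p,\Delta(p)\}.$$
The upper bound is attained by splitting the messages into $O(\log T)$ ranges of magnitude and applying Algorithm 1 to some of these ranges.

The proof is in Appendix A. The lower bound rests on the following theorem.

**Theorem 3.2 (Coupling).** For every fault model and every $0<p\le1/2$, there is a number $q$ with
$$0\le q\le p-\min\{p,\Delta(p)\}/\Gamma_T$$
such that a $p$-random set and a $q$-random set can be coupled to agree on some overlap with probability at least $0.9$.

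*Proof Sketch.* Appendix B contains the complete proof, which has four steps.

1. Duality gives a random overlap $A$ and a nonnegative vector that vanishes on $A$ but has well-concentrated sums.
2. We lower the frequency of ones on $A$ and raise it outside $A$, so that the output is exactly i.i.d. to an observer who does not know $A$. A max-flow computation spreads the compensation and limits what it reveals.
3. Where the flow is too small, its min-cut certifies, using little information, that many coordinates lie in $A$. After noise is added, independent copies of a large certificate would contradict the concentration in step 1.
4. Thus almost all of the intended bias is delivered. Repeating the construction makes the remainder undetectable.

Table 1 gives three consequences of the formula, derived in Appendix A.2. At $k=2$, its first row recovers the rate of Dahan and Levy up to logarithms.

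| Fault model | Upper bound on $\Psi$ |
|---|---|
| Workers owning a fraction $\lambda\le1/3$ of the updates, any schedule | $\tilde O\big(T^{-1/2}+\lambda\sqrt{m/T}+(\lambda m/T)^{1-1/k}\big)$ |
| Any $N$ sets, each of size at most $T/3$ | $O\big(\sqrt{\log(2N)/T}\big)$ |
| $r$ bursts of total length at most $T/3$ | $O\big(\sqrt{r\log T/T}\big)$ |

*Table 1: Bounds for the class $\mathbb E\|z\|^k\le1$ with $k\ge2$.*

## 4 Asynchronous Robust Training

Let $f(x)=\mathbb Ef(x;z)$ be convex and $L$-smooth on $\mathbb R^d$. We minimize it over a compact convex set $\mathcal K$ of diameter $D$ on which $\|\nabla f\|\le G$. Assume that the noise $\nabla f(x;z)-\nabla f(x)$ has norm at most $\sigma$ and is $\sigma_L$-Lipschitz in $x$.

The schedule is fixed, and every corruptible set is a union of whole workers. The gaps between updates of worker $i$, counted from time $0$, lie in $[\tau_i,K\tau_i]$, and its last update is within $K\tau_i$ of time $T$. Put $\tau=K\max_i\tau_i$.

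**$\mu^2$-SGD.** We use the asynchronous form, due to Dahan and Levy, of the method of Levy (2023). A worker's $k$-th message is
$$d_k=\nabla f(x_{(k)};z)+(1-1/k)\big(d_{k-1}-\nabla f(x_{(k-1)};z)\big),$$
where $z$ is a fresh sample and $x_{(k)}$ is the model it received after its previous update. Starting from $y_1=x_1$, the server computes
$$y_{t+1}=\Pi_{\mathcal K}\Big(y_t-\frac{t\,\hat d_t}{4LT}\Big),\qquad x_{t+1}=\frac{\sum_{k\le t+1}k\,y_k}{\sum_{k\le t+1}k}.$$

Only the aggregate $\hat d_t$ changes. For $t<\tau$ it is zero. For $t\ge\tau$, fill each of the $T$ slots with the latest message of the worker that owns it, and apply Algorithm 1 with weights attaining $\Delta(1/2)$.

**Theorem 4.1 (Asynchronous Byzantine guarantees).** Let $\tilde\sigma=\sigma+2KD\sigma_L$. If the adversary sees only samples that have already been drawn, then
$$\mathbb Ef(x_T)-\min_{\mathcal K}f\le C\Big(\tilde\sigma D\sqrt{K\log T}\;\Delta(1/2)+\frac{(LD^2+GD)\,\tau}{T}\Big).$$
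If $\sigma_L=0$, this also holds against an adversary that knows all samples in advance. Against that adversary, for $G\ge\sigma$, every algorithm has expected excess loss at least
$$\sigma D\min\{1/2,\Delta(1/2)\}/\Gamma_T$$
on some problem with $\sigma_L=0$.

The proof is in Appendix C.

**Remark 4.1.** Our lower bounds use an adversary that knows all samples. We do not claim them for adversaries restricted to the past.

**Remark 4.2 (Computational overhead).** Given the weights, Algorithm 1 runs in time polynomial in $T$, $d$ and $|\mathfrak B|$. The family $\mathfrak B$ can be exponentially large, so the general result is information-theoretic.

## Conclusions and Future Work

The width profile determines the statistical cost of every fault model, in every tail class, up to a subpolynomial factor. No aggregation rule improves polynomially on weighted aggregation. It remains open whether $\Gamma_T$ can be made polylogarithmic, what replaces the width for adversaries restricted to the past, and which implicitly described fault models admit efficient optimal rules.

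## A Robust Aggregators Analysis

We use two standard inequalities.

**(P)** If martingale differences in $\mathbb R^d$ have norms at most $c_t$, then their sum has norm greater than $r$ with probability at most $2\exp(-r^2/(2\sum_t c_t^2))$ (Pinelis, 1994).

**(T)** Let $(Y_w)$ be a real process on a finite subset of $\mathbb R^T$ containing $0$, with $Y_0=0$. Suppose that
$$\mathbb P(|Y_w-Y_{w'}|>r)\le2\exp\Big(-\frac{r^2}{2\sum_tc_t^2(w_t-w_t')^2}\Big).$$
Then
$$\mathbb E\max_w Y_w\le C\sqrt{\log T}\ \mathbb E\max_w\Big|\sum_tc_tw_t\varepsilon_t\Big|.$$
This is the sub-Gaussian comparison theorem (Talagrand, 2021, Theorem 2.10.11), followed by the usual comparison of Gaussian and Rademacher averages (Ledoux and Talagrand, 1991, Chapter 4).

### A.1 Proof of Theorem 3.1

**Upper bound.** Let $p_j=2^{-j}$ for $1\le j\le j_*=\lceil\log_2T\rceil+1$. Put $M_j=M(p_j)$ and $M_0=0$. Define
$$z^{(j)}=z\,\mathbf 1\{M_{j-1}<\|z\|\le M_j\}.$$
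By Markov's inequality, $z^{(j)}\ne0$ with probability at most $2p_j$.

If $\Delta(p_j)>p_j$, estimate $\mathbb Ez^{(j)}$ by zero. The error is at most $2p_jM_j$.

Otherwise, apply Algorithm 1 to the correspondingly truncated messages, with weights attaining $\Delta(p_j)$. For the analysis, use an independent fair coin to assign each $z_t^{(j)}$ to one of two summands. Each summand $\zeta_t$ can be coupled with a $p_j$-random set $X$ so that $\|\zeta_t\|\le M_jX_t$. Symmetrize, and apply (P) and (T) conditionally on $(\zeta,X)$:
$$\mathbb E\max_A\Big\|\sum_tw_{A,t}(\zeta_t-\mathbb E\zeta_t)\Big\|
\le2\,\mathbb E\max_A\Big\|\sum_tw_{A,t}\varepsilon_t\zeta_t\Big\|
\le C\sqrt{\log T}\,M_j\Delta(p_j).$$
By Lemma 3.1, each range therefore contributes at most $C\sqrt{\log T}\,\Psi$.

Convexity of $\psi$ bounds the remaining tail:
$$\mathbb E\,\|z\|\mathbf 1\{\|z\|>M_{j_*}\}\le p_{j_*}M_{j_*}.$$
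For $p\le1/(2T)$, the event $|X|=1$ shows that $\Delta(p)\ge p(1-p)^{T-1}\ge p/2$. So the tail contributes at most $2\Psi$. Summing the estimates proves the upper bound.

**Lower bound.** Fix $p$ and take the coupling $(X,X')$ of Theorem 3.2. The scalar samples $M(p)X_t$ and $M(p)X_t'$ both belong to the tail class.

When $X$ and $X'$ agree on an overlap $A(B,B')$, let $V$ equal $X'$ on $B$ and $X$ elsewhere. Then $V$ differs from $X$ only inside $B$, and from $X'$ only inside $B'$.

Under either distribution, the adversary samples the rest of the coupling conditionally on the honest values. It presents $M(p)V$ whenever agreement occurs. The two expected errors then sum to at least $0.9\,M(p)(p-q)$. Take the supremum over $p$. ∎

### A.2 Derivation of Table 1

For the first row, keep only workers with at least $T/(6m)$ updates. Every overlap contains at least $T/6$ kept updates, and we weight them uniformly. If $\bar\xi_i$ is the average of $\xi$ over worker $i$, then
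$$|\langle w_A,\xi\rangle|\le\frac6T\Big|\sum_{t\text{ kept}}\xi_t\Big|+12\lambda\max_{i\text{ kept}}|\bar\xi_i|.$$
With $a=m\log(2m)/T$, Bernstein's inequality gives
$$\Delta(p)\le C\big(\sqrt{p/T}+\lambda\sqrt{pa}+\lambda a\big).$$
Now use $p^{1/2-1/k}\le1$ and $p^{-1/k}\min\{p,b\}\le b^{1-1/k}$.

For the second row, there are at most $N^2$ overlaps, each of size at least $T/3$. Uniform weights give $\Delta(p)\le C(\sqrt{pb}+b)$ with $b=\log(2N)/T$, so $\Psi\le C\sqrt b$. The third row is the case $\log N=O(r\log T)$.

## B Coupling Analysis

If an overlap is empty, Theorem 3.2 holds with $q=0$. Otherwise put
$$\delta=\tfrac14\min\{p,\Delta(p)\}.$$
If $\delta<1/(100T)$, take $q=p-\delta$. The monotone coupling then agrees everywhere with probability at least $0.99$. We may thus assume $\delta\ge1/(100T)$.

Let $\ell=\max\{\ell_0,\lceil\log_2T\rceil\}$ for a large absolute constant $\ell_0$, and set
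$$\Lambda=e^{\sqrt{\ell\ln\ell}},\qquad\eta=\ell^{-5},\qquad\rho=\eta^2,\qquad\kappa=\delta^2/p,\qquad\gamma=\delta/\Lambda^6 .$$
We choose $\ell_0$ so that $\Lambda$ exceeds every fixed power of $\ell$ used below and $e^\ell\ge300T$.

Let $J$ be the least integer with $\kappa\Lambda^J\ge\delta$. Then $1\le J<\ell$. Define
$$\theta_j=\kappa\Lambda^{j-3},\qquad c_j=\Lambda^j\quad(0\le j\le J),\qquad c_{J+1}=\Lambda/\delta .$$
All random variables below take finitely many values. Entropy $H$ and mutual information $I$ are in nats.

### B.1 Information Inequalities

We use three elementary facts.

- **Change of measure.** $\mathbb E_QF\le\ln\mathbb E_Pe^F+\mathrm{KL}(Q\|P)$. In particular, if $\mathbb Ee^{F(u,\Omega)}\le1$ for each fixed $u$, then $\mathbb EF(U,\Omega)\le I(U;\Omega)$.
- **Random sets.** $H(Z)\le1+\ell\,\mathbb E|Z|$ for $Z\subseteq[T]$. This follows from $\sum_ZT^{-|Z|}\le e$.
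- **Binary divergence.** $\mathrm{kl}(r\|p)\le\min\{2(r-p)^2/p,\ 2\ell|r-p|\}$. The first bound comes from $\chi^2$ and the second from convexity.

The *$\eta$-noise* of a $p$-random set keeps each bit with probability $\eta$ and otherwise resamples it. This channel is reversible, and applying it twice gives $\rho$-noise.

**Lemma B.1.** If $W$ is the $\eta$-noise of a $p$-random set $X$, then every jointly distributed $V$ satisfies
$$I(V;W)\le4\ell\eta\,I(V;X)+\ell\,I(V;W\mid X).$$

*Proof.* Let $\mathsf T$ be the noise operator and $r=1/(4\eta)\ge\ell$. We claim that $\|\mathsf Tf\|_r\le\|f\|_\ell$ for $f\ge0$. Such inequalities tensorize, so it suffices to treat one bit and $f=1+u$ with $\mathbb Eu=0$.

If $a=\max u>4$, then, since $p\ge e^{-\ell}$,
$$\|\mathsf Tf\|_r\le1+\eta a\le(1+a)/e\le\|f\|_\ell .$$
Otherwise $|u|\le4$, and
$$\mathbb E(1+\eta u)^r\le\mathbb Ee^{u/4}\le1+\mathbb Eu^2 .$$
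Hence $\|\mathsf Tf\|_r\le\|f\|_2\le\|f\|_\ell$.

Now let $P$ be the law of $(X,W)$, and $Q$ its law given a value of $V$. Take $f=(dQ_W/dP_W)^{1/\ell}$, so that $\|\mathsf Tf\|_r\le1$. Two changes of measure give
$$\frac{\mathrm{KL}(Q_W\|P_W)}\ell
\le\mathbb E_Q\ln\mathsf Tf(X)+\mathbb E_Q\mathrm{KL}(Q_{W|X}\|P_{W|X}),
\qquad
\mathbb E_Q\ln\mathsf Tf(X)\le\frac{\mathrm{KL}(Q_X\|P_X)}r .$$
Average over $V$. ∎

### B.2 The Dual of the Width

**Lemma B.2.** There are a random overlap $A$ and a vector $h=h(A)\in[0,2/\delta]^T$, vanishing on $A$, such that for every $U\subseteq[T]$ and $|\theta|\le\delta$,
$$\mathbb Ee^{\theta h(U)}\le\exp\big(\ell+(\theta+\theta^2/\kappa)|U|\big).\tag{1}$$

*Proof.* Consider signed weights $u_A\in\mathbb R^T$ that sum to one and are nonpositive outside $A$. Their positive parts are supported on $A$ and have mass at least one, so normalizing them gives a weight system. Apply the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to $x\mapsto x^+$, conditionally on $X$:
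$$\Delta(p)\le\mathbb E\max_A|\langle u_A^+,\xi\rangle|\le2\,\mathbb E\max_A|\langle u_A,\xi\rangle| .$$

By the minimax theorem, there is a randomized choice of an overlap $A$ and a sign $s$, depending on $\xi$, such that $\mathbb E\langle u_A,s\xi\rangle\ge2\delta$ for all such signed weights.

Put $v=\mathbb E[s\xi\mid A]$. The infimum over $u_A$ is finite only if $v$ equals a constant $r_A$ on $A$ and is at most $r_A$ elsewhere. Thus $\mathbb Er_A\ge2\delta$. Since $r_A\le1$, the event $r_A\ge\delta$ has probability at least $\delta$.

For $\|u\|_\infty\le1$, Jensen's inequality gives
$$\mathbb Ee^{\langle u,v\rangle}\le2\,\mathbb Ee^{\langle u,\xi\rangle}\le2e^{p\|u\|^2}.$$
Condition on $r_A\ge\delta$ and set $h=\mathbf 1-v/r_A$. Since $e^{cx}\le1+e^x$ for $0\le c\le1$,
$$\mathbb Ee^{\langle u,\delta(\mathbf 1-h)\rangle}\le(3/\delta)\,e^{p\|u\|^2}.$$
Take $u=-(\theta/\delta)\mathbf 1_U$. ∎

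From now on, $A$ has this distribution.

### B.3 Noise Rules Out Large Certificates

The next lemma says that a noisy observer with little extra information cannot certify that a large set lies almost entirely in $A$.

**Lemma B.3.** Let $X$ be a $p$-random set coupled with $A$, and let $Y$ be its $\rho$-noise, drawn with fresh randomness. Let $n\ge1/\theta_0$. Suppose that random sets $S,F_1,\dots,F_{J+1}$ satisfy, with $F_0=\emptyset$:

1. $S\setminus A\subseteq F_1\cup\dots\cup F_{J+1}$;
2. $\mathbb E|F_j|\le n/c_j$ for $1\le j\le J+1$;
3. $I(A;S,F_j\mid Y)\le b_j:=4\ell\theta_jn$ for $0\le j\le J$.

Then $\mathbb E|S|\le n/\sqrt\Lambda$.

*Proof.* Suppose not. Factor the noise as a Markov chain $A\to X\to W\to Y$ with two $\eta$-noise steps. We may draw the sets from their conditional law given $(A,Y)$, independently of $(X,W)$. Then
$$I(S;W\mid Y)\le b_0,\qquad I(A;S,F_j\mid W)\le I(A;S,F_j\mid W,Y)\le b_j.\tag{2}$$

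**Fixing the size.** For some power of two $a$, the event $\mathcal E=\{a\le|S|<2a\}$ has probability $\alpha$ with
$$s:=\alpha a\ge\frac n{4\ell\sqrt\Lambda}.$$
Replace $S$ by its first $a$ elements on $\mathcal E$, and by $\emptyset$ otherwise. Conditions 1–3 and (2) still hold, and $\kappa s\ge\Lambda^2$.

**Finding a containing region.** Let $k=\lceil\kappa a/\Lambda\rceil$. Then
$$\kappa s/\Lambda\le\alpha k\le2\kappa s/\Lambda,\qquad b_0\le\alpha k/\Lambda .$$
Draw $t_1,\dots,t_k$ independently and uniformly from $S$, using a blank symbol outside $\mathcal E$. Their joint entropy is at most $\ell\alpha k$. Apply Lemma B.1 to the reversed channel $Y\to W$ and use (2):
$$I(t_{\le k};A,W)\le4\ell^2\eta\,\alpha k+(\ell+1)b_0\le5\alpha k/\ell^3 .$$

By the chain rule, there is $i<k$ such that $\Pi=(\mathbf 1_{\mathcal E},t_{\le i})$ satisfies
$$I(t_{i+1};A,W\mid\Pi)\le5\alpha/\ell^3,\qquad H(\Pi)\le2\ell\kappa s/\Lambda.\tag{3}$$
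On $\mathcal E$, let $\pi$ and $\pi'$ be the laws of $t_{i+1}$ given $\Pi$ and given $(\Pi,A,W)$, respectively. By Pinsker's inequality, their mean total variation distance, given $\mathcal E$, is at most $2\ell^{-3/2}$.

Every $\pi(t)$ is at most $1/a$. Indices with $\pi(t)\le1/(2^{\ell+1}a)$ have total mass at most $1/2$. So there is a fixed $N\in\{1,2,4,\dots,2^\ell\}$ for which
$$R=\Big\{t:\frac1{2aN}<\pi(t)\le\frac1{aN}\Big\}$$
satisfies $\mathbb E[\pi(R)\mid\mathcal E]\ge1/(4\ell)$. Set $R=\emptyset$ outside $\mathcal E$. Then $R$ is a function of $\Pi$, and
$$\mathbb E|R|\le2sN,\qquad\mathbb E\Big[\sum_{t\in R}\min\{\pi(t),\pi'(t)\}\,\Big|\,\mathcal E\Big]\ge\frac1{5\ell}.\tag{4}$$
Change of measure in (1), with $\theta=\kappa$, also gives
$$\mathbb Eh(R)\le2\,\mathbb E|R|+(\ell+H(\Pi))/\kappa\le5sN .$$

**Filling the region.** Given $(\Pi,A,W)$, draw $N$ independent copies of $(S,F_1,\dots,F_{J+1})$. Let $U_0$ be the union of the copies of $S$, intersected with $R$. Define $U_j$ in the same way from $F_j$.

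A given $t\in R$ lies in $U_0$ with conditional probability
$$1-(1-a\pi'(t))^N\ge\tfrac12Na\min\{\pi(t),\pi'(t)\}.$$
Using (4), conditions 1 and 2, and the fact that $h$ vanishes on $A$, we obtain
$$\mathbb E|U_0|\ge\frac{sN}{10\ell},\qquad\mathbb E|U_j|\le\frac{Nn}{c_j}\ \ (j\ge1),\qquad h(U_0)\le\sum_{j=1}^{J+1}h(U_j).\tag{5}$$
The variable $\Pi$ is generated from $S$, so (2) implies $I(A;S,F_j\mid W,\Pi)\le b_j$. Conditional independence of the copies then gives
$$I(A;U_j\mid W,\Pi)\le Nb_j\qquad(0\le j\le J).$$

**Testing the region.** For $\kappa/2\le\theta\le\delta/2$, draw a set $Z$ with fresh randomness, including each $t$ independently with probability $\theta h_t$. Then
$$H(Z\cap R)\le1+5\ell\theta sN,\qquad I(Z,\Pi;W\mid X)\le H(\Pi).$$
Lemma B.1, applied to $X\to W$ with $V=(Z\cap R,\Pi)$, yields
$$I(Z\cap R;W\mid\Pi)\le21\theta sN/\ell^3+(\ell+1)H(\Pi).$$

Fix a value of $(\Pi,U_j)$, where $j\le J$. Compare the conditional law of $Z\cap R$ with the unconditional law of $Z$ restricted to that same set $R$. The mean divergence is at most
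$$H(\Pi)+I(Z\cap R;W\mid\Pi)+Nb_j\ \le\ Nb_j+22\theta sN/\ell^3-\ell,\tag{6}$$
where we used (3) and $\kappa s\ge\Lambda^2$.

For $j=0$, take $\theta=\kappa$. By (1), every fixed $U$ satisfies
$$\mathbb Ee^{-Z(U)}\le\mathbb Ee^{-\kappa h(U)/2}\le e^{\ell-\kappa|U|/4}.$$
Since $\mathbb EZ(U_0)=\kappa\,\mathbb Eh(U_0)$, change of measure with (5) and (6) gives
$$\mathbb Eh(U_0)\ge\frac{sN}{40\ell}-\frac{Nb_0}\kappa-\frac{22sN}{\ell^3}\ge\frac{sN}{50\ell}.\tag{7}$$

For $1\le j\le J$, take $\theta=\kappa\Lambda^{j-1}/2$. By (1),
$$\mathbb Ee^{Z(U)}\le\mathbb Ee^{2\theta h(U)}\le e^{\ell+8\theta^2|U|/\kappa}.$$
The same argument gives
$$\mathbb Eh(U_j)\le\frac{8\theta}\kappa\cdot\frac{Nn}{c_j}+\frac{Nb_j}\theta+\frac{22sN}{\ell^3}\le\frac{5Nn}\Lambda+\frac{22sN}{\ell^3}.$$

Finally, $h\le2/\delta$ gives $\mathbb Eh(U_{J+1})\le2Nn/\Lambda$. Since $n\le4\ell\sqrt\Lambda\,s$,
$$\sum_{j=1}^{J+1}\mathbb Eh(U_j)\le sN\Big(\frac{20\ell^2}{\sqrt\Lambda}+\frac{22}{\ell^2}\Big)<\frac{sN}{50\ell}.$$
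This contradicts (5) and (7). ∎

### B.4 One Round of the Construction

A *state with bias $\beta$* is a joint law of $(A,X,u)$ in which $X$ is a $p$-random set, $u\in[0,1]^T$, and
$$\mathbb E\Big[\prod_{t\in U}(X_t-\gamma u_t)\,\Big|\,A\Big]=(p-\gamma\beta)^{|U|}\qquad\text{for all }U\subseteq A.\tag{8}$$
The vector $u$ records the bias not yet delivered. If $u=0$, then the bits on $A$ are i.i.d. with mean $p-\gamma\beta$, given $A$.

**Lemma B.4.** Suppose a state has bias $\beta$ and $n:=\rho\,\mathbb E\|u\|_1\ge1/\theta_0$. Then there is a state $(A,X^+,u^+)$ with bias $\rho\beta/3$ and
$$\mathbb E\|u^+\|_1\le\mathbb E\|u\|_1/\sqrt\Lambda .$$

*Proof.* Every draw below uses fresh randomness.

**Step 1: Making the remainder observable.** Let $Y$ be the $\rho$-noise of $X$. For $t=1,\dots,T$, put
$$v_t=\mathbb E[\rho u_t\mid Y,X^1_{<t}],$$
and draw a bit $X_t^1$ with success probability $p+\gamma(v_t-\rho u_t)$.

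Given $(Y,X^1_{<t})$, this probability averages to $p$. Hence $X^1$ is $p$-random and independent of $Y$. Write $O=(Y,X^1)$. Then $v\in[0,\rho]^T$ is a function of $O$, and
$$\mathbb E\|v\|_1=n,\qquad I(A;X^1\mid Y)\le2\gamma^2n/p\le\theta_0n.\tag{9}$$

**Step 2: Spreading the compensation.** We construct a vector $g\ge0$ and auxiliary sets $Z^0,\dots,Z^J$, one coordinate at a time.

At coordinate $t$, let $\mathcal G_j$ be generated by $O,Z^0_{<t},\dots,Z^j_{<t}$ for $j\le J$. Let $\mathcal G_{J+1}$ be generated by $\mathcal G_J$ and $A$. Define
$$\varphi_{J+1}=c_{J+1}\mathbf 1\{t\notin A\},\qquad\varphi_j=\min\{c_j,\ \mathbb E[\varphi_{j+1}\mid\mathcal G_j]\}\quad(j=J,\dots,0).$$

- If $\varphi_0=1$, set $g_t=\varphi_{J+1}\prod_{j=0}^J\varphi_j/\mathbb E[\varphi_{j+1}\mid\mathcal G_j]$, with $0/0=0$.
- If $\varphi_0<1$, put $t$ in $S$ and set $g_t=1$. Also put $t$ in $F_j$ for the least $j\ge1$ with $\varphi_j=c_j$, if there is one.

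Then draw the bits $Z_t^j$ independently, with probabilities $\theta_jv_tg_t\le1/\Lambda$.

Write $g_t^j=\mathbb E[g_t\mid\mathcal G_j]$. Each ratio in the product is at most one, so taking conditional expectations successively gives
$$g_t^0=1,\qquad g_t^j\le c_j,\qquad g_t^{J+1}=g_t,\qquad g_t=\mathbf 1\{t\in S\}\text{ for }t\in A.\tag{10}$$

Let $\Omega_j=(Z^0,\dots,Z^j)$ and $\Omega_{J+1}=(A,\Omega_J)$. Since $\mathbb E|Z^j|=\theta_jn\ge1$,
$$H(\Omega_j)\le3\ell\theta_jn\qquad(j\le J).\tag{11}$$

We now check the conditions of Lemma B.3.

- By construction, $S\setminus A\subseteq\bigcup_jF_j$.
- On $\{\varphi_0<1\}$, the sequence $(\varphi_j)$, stopped when it first equals $c_j$, is a martingale. Hence $c_j\,\mathbb P(t\in F_j\mid\mathcal G_0)\le1$.
- For $j\le J$, the pair $(S,F_j)$ is determined by $(O,\Omega_j)$.

Intersect all these sets with one random set that contains each $t$ with probability $v_t$, given $O$. The first two observations give conditions 1 and 2. The third, with (9) and (11), gives condition 3. Therefore
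$$\mathbb Ev(S)\le n/\sqrt\Lambda.\tag{12}$$

**Step 3: Delivering the bias.** We construct $X^2$ sequentially. At coordinate $t$, for $1\le j<J$, put $t$ in $E_j$ if
$$\mathbb E[g_t\mid O,\Omega_j,X^2_{<t}]>\Lambda^{j+2}.$$
Define
$$\hat g_t=g_t\mathbf 1\{t\notin\textstyle\bigcup_jE_j\},\qquad\pi_t=\mathbb E[\hat g_t\mid O,X^2_{<t}].$$
If $\pi_t\ge1/2$, set $\bar g_t=\hat g_t/\pi_t$. Otherwise put $t$ in $S'$ and set $\bar g_t=1$. Draw $X_t^2$ with success probability
$$p+\gamma v_t(\bar g_t-1).$$
This lies in $[0,1]$, because $\gamma\le p$ and $\bar g_t\le2\Lambda/\delta$. Since $\mathbb E[\bar g_t\mid O,X^2_{<t}]=1$, the set $X^2$ is $p$-random and independent of $O$.

For $1\le j<J$, the truncation ensures $\mathbb E[\bar g_t\mid O,\Omega_j,X^2_{<t}]\le2\Lambda^{j+2}$. This conditional mean averages to one given $O$, so its variance given $O$ is also at most $2\Lambda^{j+2}$. The chain rule and the quadratic bound on $\mathrm{kl}$ give
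$$I(\Omega_j;X^2\mid O)\le4\gamma^2\Lambda^{j+2}n/p .$$
For $j\in\{J,J+1\}$, the linear bound on $\mathrm{kl}$ gives $I(\Omega_j;X^2\mid O)\le4\ell\gamma n$. Since $\gamma^2/p=\kappa/\Lambda^{12}$ and $\theta_{J-1}\ge\delta/\Lambda^4$, in all cases
$$I(\Omega_{i+1};X^2\mid O)\le\theta_in/\Lambda\qquad(0\le i\le J).\tag{13}$$

**Step 4: Bounding the failures.** We claim that, for $0\le i\le J$ and any random set $U$,
$$I(\Omega_{i+1};U\mid O)\le\frac{4\ell\theta_in}\Lambda
\quad\Longrightarrow\quad
\Big|\mathbb E\sum_{t\in U}v_t(g_t^{i+1}-g_t^i)\Big|\le\frac{10\ell n}{\sqrt\Lambda}.\tag{14}$$

To prove this, let $j\in\{i,i+1\}$. In the level-$j$ filtration of Step 2, the bit $Z_t^i$ has conditional mean $\theta_iv_tg_t^j$. Thus, for fixed $U$ and $|x|\le1$,
$$\mathbb E\Big[\exp\Big(xZ^i(U)-(x+x^2)\theta_i\sum_{t\in U}v_tg_t^j\Big)\,\Big|\,O\Big]\le1 .$$
The exponent is a function of $(O,\Omega_{i+1},U)$. Change of measure with $x=\pm\Lambda^{-1/2}$ gives
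$$\Big|\mathbb EZ^i(U)-\theta_i\,\mathbb E\sum_{t\in U}v_tg_t^j\Big|\le\frac{(1+4\ell)\theta_in}{\sqrt\Lambda}.$$
Comparing the two values of $j$ proves (14).

The set $E_j$ is determined by $(O,\Omega_j,X^2)$. By (11) and (13), we may apply (14) to it for every $i\ge j+1$. Markov's inequality gives $\mathbb Ev(E_j)\le n/\Lambda^{j+2}$. Telescoping from $g=g^{J+1}$ down to $g^{j+1}\le\Lambda^{j+1}$,
$$\mathbb E\sum_tv_t(g_t-\hat g_t)\le\sum_{j=1}^{J-1}\Big(\frac n\Lambda+\frac{10\ell^2n}{\sqrt\Lambda}\Big)\le\frac{11\ell^3n}{\sqrt\Lambda}.$$

The set $S'$ is determined by $(O,X^2)$, so (14) applies to it for every $i$. Telescope down to $g^0=1$ and use $\pi_t<1/2$ on $S'$:
$$\mathbb Ev(S')\le\mathbb E\sum_{t\in S'}v_t\hat g_t+\frac{12\ell^3n}{\sqrt\Lambda}\le\frac12\mathbb Ev(S')+\frac{12\ell^3n}{\sqrt\Lambda}.$$
Consequently,
$$\mathbb Ev(S')\le24\ell^3n/\sqrt\Lambda.\tag{15}$$

**Step 5: The new state.** Independently for each $t$, choose $X_t^+$ uniformly among $Y_t$, $X_t^1$ and $X_t^2$. The three sets are independent and $p$-random, so $X^+$ is $p$-random. Put
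$$u_t^+=\tfrac13v_t\bar g_t\mathbf 1\{t\in A\}.$$
By (10), $u_t^+\le v_t\mathbf 1\{t\in S\cup S'\}$. Equations (12) and (15), with $\rho=\ell^{-10}$, give the required bound on $\mathbb E\|u^+\|_1$.

It remains to verify (8). Fix $A$ and $U\subseteq A$. Averaging over the final choices turns the factor at $t$ into
$$\tfrac13\big(Y_t+X_t^1+X_t^2-\gamma v_t\bar g_t\big).$$
Now integrate out the draws in reverse order.

- Given all earlier draws, $X_t^2-\gamma v_t\bar g_t$ has mean $p-\gamma v_t$. This does not depend on $X^2$ or on Step 2.
- Given all earlier draws, $X_t^1-\gamma v_t$ has mean $p-\gamma\rho u_t$. This does not depend on $X^1$ or $Y$.
- Given $(A,X,u)$, the bits $Y_t$ are independent with means $\rho X_t+(1-\rho)p$.

The factor therefore becomes
$$\tfrac\rho3(X_t-\gamma u_t)+\big(1-\tfrac\rho3\big)p .$$
Expanding the product and applying (8) for the old state gives $(p-\gamma\rho\beta/3)^{|U|}$. ∎

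### B.5 Proof of Theorem 3.2

Start with $X$ independent of $A$, with $u=\mathbf 1$ and $\beta=1$. Apply Lemma B.4 until $\rho\,\mathbb E\|u\|_1<1/\theta_0$. This takes at most $1+2\ell/\ln\Lambda$ rounds, so the final bias satisfies
$$\beta\ge\exp\big(-C\sqrt{\ell\ln\ell}\big).$$

Given the final state, let $V$ be a fresh $p$-random set. Let $V'$ have independent bits with means $p-\gamma u_t$. The mean conditional divergence of $V'$ from $V$ is at most
$$\frac{2\gamma^2}p\,\mathbb E\|u\|_1\le\frac{2\ell^{10}}{\Lambda^9}.$$
By Pinsker's inequality, we can couple them, given the state, so that $V=V'$ with probability at least $0.9$.

Toss a fair coin for each $t$. Use it to select $\tilde X_t$ from $(X_t,V_t)$. For $t\in A$, use the same coin to select $\tilde X_t'$ from $(X_t,V_t')$.

The set $\tilde X$ is $p$-random. By (8), given $A$, the bits $(\tilde X_t')_{t\in A}$ have the product moments of i.i.d. bits with mean $q=p-\gamma\beta/2$. They therefore have that law. Extend them outside $A$ by fresh bits with mean $q$.

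Then $\tilde X'$ is $q$-random, and it agrees with $\tilde X$ on $A$ whenever $V=V'$. Finally,
$$p-q=\frac{\delta\beta}{2\Lambda^6}\ge\frac{\min\{p,\Delta(p)\}}{\Gamma_T}.\qquad\blacksquare$$

## C Asynchronous Robust Convex Analysis

### C.1 Proof of Theorem 4.1

**Upper bound.** For arbitrary vectors $\hat d_t$, the server's iteration satisfies
$$\mathbb Ef(x_T)-\min_{\mathcal K}f\le C\Big(\frac{LD^2+GD}T+\frac D{T^2}\sum_{t\le T}t\,\mathbb E\|\hat d_t-\nabla f(x_t)\|\Big).\tag{16}$$
Dahan and Levy (2024, Appendix B.3) prove this inequality without using any property of their aggregator. It remains to bound the error of ours.

The averaging rule gives $\|x_t-x_{t'}\|\le2D(t-t')/t$ for $t'\le t$. Thus consecutive query points of a worker satisfy $(k-1)\|x_{(k)}-x_{(k-1)}\|\le2KD$.

For every worker, consider the messages it would send honestly at its actual query points. Let $\nu_k(x)$ be the noise of its $k$-th sample at $x$. Unrolling the momentum gives
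$$k\big(d_k-\nabla f(x_{(k)})\big)=\sum_{j\le k}\Big(\nu_j(x_{(j)})+(j-1)\big(\nu_j(x_{(j)})-\nu_j(x_{(j-1)})\big)\Big).$$
Each summand has norm at most $\tilde\sigma$. Ordered by the times at which the samples are drawn, the summands of all workers form a martingale difference sequence. If $\sigma_L=0$, they do not depend on the query points, so this remains true when the adversary knows future samples.

Let $s_t^{(i)}$ count the updates of worker $i$ up to time $t$. For $t\ge\tau$, the gap assumption gives $s_T^{(i)}/s_t^{(i)}\le2KT/t$. Write $w(i)$ for the total weight of worker $i$. By Cauchy–Schwarz,
$$\sum_i\frac{(w(i)-w'(i))^2}{s_t^{(i)}}\le\frac{2KT}t\|w-w'\|^2 .$$
Hence (P) and (T) apply to the norms of the weighted momentum errors, with all constants in (T) equal to $\tilde\sigma\sqrt{2KT/t}$. Jensen's inequality gives $\mathbb E\max_A|\langle w_A,\varepsilon\rangle|\le2\Delta(1/2)$.

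The gradient at each stale query point is within $4LD\tau/t$ of $\nabla f(x_t)$. Lemma 3.1 now gives
$$\mathbb E\|\hat d_t-\nabla f(x_t)\|\le C\Big(\tilde\sigma\sqrt{\frac{KT\log T}t}\,\Delta(1/2)+\frac{LD\tau}t\Big).$$
For $t<\tau$, the error is at most $G$. Substituting into (16) proves the upper bound.

**Lower bound.** Apply Theorem 3.2 with $p=1/2$. Let $c=(p+q)/2$, $\mathcal K=[-D/2,D/2]$ and
$$f(x;z)=\sigma(z-c)x,$$
where $z$ is Bernoulli with mean $p$ or $q$. Both problems have $\sigma_L=0$. At every $x\in\mathcal K$, their excess losses sum to $\sigma D(p-q)/2$.

The Byzantine workers substitute samples as in Appendix A.1 and then follow the protocol. The two executions coincide with probability at least $0.9$. One of the two expected excess losses is therefore at least $0.2\,\sigma D(p-q)$. ∎
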